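# The information in the address: event-triggered control over one shared channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each coordinate of an unstable, disturbance-free linear plant has its own sensor. The $n$ sensors share a channel that serves one packet at a time, with unknown delay at most $\gamma$, and acknowledges each reception to all of them. Event-triggered packets carry the sender's address, which a time-triggered schedule does not need. We ask whether these $\log n$ bits are overhead. We prove a necessary condition on the delay and the transmission rate for all triggering strategies, and show that it is tight if the channel blocks packets that find it occupied. If the channel queues them, the condition is tight, for almost every initial state, for a class of balanced plants that includes those whose eigenvalues have a common real part. For balanced plants, addresses alone give convergence at rate $\sigma$ up to the critical delay $\ln(n+1)/(\operatorname{tr}A+n\sigma)$. If packets have at least five bits, event triggering also stabilizes these plants from every initial state at a lower rate than time triggering. For diagonal plants and long payloads, the address is worth the entropy of the normalized spectrum, and time triggering can win.

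## I. Introduction

Feedback loops in cyber-physical systems are often closed over digital links. Data-rate theorems show that such a link must convey information at least as fast as the plant generates it, that is, at the entropy rate of the plant [2], [3].

Event triggering can lower the number of bits that are physically sent, because the time of an event also describes the state [4]. The loss of this information under bounded delay is analyzed for threshold rules in [5]. For random delay it is related in [6] to the timing capacity of [7].

Khojasteh, Tallapragada, Cortés and Franceschetti [1] compare event triggering with two time-triggered designs. In one, packets accumulate in the channel. In the other, a packet is sent only after its predecessor arrives. For scalar plants they single out a critical delay, the inverse of the entropy rate. For vector plants they give each coordinate its own trigger and its own channel, and remark that one channel can be used if $\lceil\log n\rceil$ bits are added to each packet to identify the coordinate.

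Here we ask what those bits are worth. The identity of the sensor that fires depends on the state, so it is informative. However, no sensor can choose its address, and none need know what the others are about to send. Let $h$ be the entropy rate, corrected for the desired convergence rate, and let $\ell$ be the packet length including the address. Assuming no disturbances and public acknowledgments, we prove the following.

- Every strategy obeys explicit bounds $\gamma\le\gamma^*$ and $R_s\ge R^*(\gamma)$ on the delay and the transmission rate (Theorem 1).
- These bounds are tight for every plant on a blocking channel. On a queueing channel they are tight for two sensors and for a Jordan block (Theorem 2).
- On a queueing channel they are tight for all balanced plants, if a null set of initial states is excluded (Theorem 3). Then $\gamma^*=\log(2^\ell+1)/h$, exactly as if one sensor saw the whole state and could write data in the address field. For arbitrary plants, two extra bits per packet suffice in the same sense.
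- For balanced plants with $\ell\ge5$ and $\gamma<\ell/h$, a rate below $h$ suffices on the queueing channel for every initial state (Theorem 4). Time triggering needs $\gamma\le\ell/h$ and rate at least $h$.
- For diagonal plants with unequal eigenvalues and long payloads, time triggering tolerates more delay than any strategy with addressed packets (Theorem 5).

The closest earlier results concern either one encoder or separate channels. The single-encoder formulas in (7) below appear in related models: the rate formula for an encoder with a free symbol in [8], and the term $\log(2^\ell+1)$ for a queue with bounded service times in [9]. Our contribution is to reach them with separate sensors, and to identify the obstruction for other plants. Conditions on unobservable subspaces for sensors with separate channels are developed in [10], [11]. Estimation over a multiple-access channel is characterized through its zero-error capacity region in [12]. The informational role of addressing goes back to [13], and signaling between two users of a shared queue is studied in [14].

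*Notation.* We write $\log$ and $\ln$ for logarithms in bases $2$ and $e$, $H$ for entropy, $H_b$ for binary entropy, and $\mathcal B(L)$ for the closed Euclidean ball of radius $L$. We set $[n]=\{1,\dots,n\}$ and $r(S)=\sum_{i\in S}r_i$.

All set functions vanish at $\emptyset$. The *greedy vector* of $f$ for an ordering $i_1,\dots,i_n$ has $i_k$-th entry $f(\{i_1,\dots,i_k\})-f(\{i_1,\dots,i_{k-1}\})$. We use two facts, due to Edmonds and Frank respectively; see [18].

- **(F1)** If $f$ is submodular and $r(S)\le f(S)$ for all $S$, then $r$ is entrywise at most a convex combination of greedy vectors. For supermodular $f$ the same holds with both inequalities reversed.
- **(F2)** If $f'\le f$, with $f'$ supermodular and $f$ submodular, then some $r$ satisfies $f'(S)\le r(S)\le f(S)$ for all $S$.

## II. Problem formulation

*System model.* The plant is
$$\dot x=Ax+Bu,\qquad x(0)\in\mathcal B(L)\subset\mathbb R^n, \tag{1}$$
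with $n\ge2$ and $L>0$. The pair $(A,B)$ is controllable, and all eigenvalues of $A$ have positive real part. They need not be real. Given a convergence rate $\sigma>0$, put
$$M=A+\sigma I,\qquad h=\operatorname{tr}M/\ln2 .$$

Sensor $i$ measures $x_i$ exactly. Its packets consist of the address $i$ and a fixed number $g\ge0$ of payload bits. We put $q=2^g$ and charge $\ell=\log(nq)$ bits per packet. Rounding the address up to $\lceil\log n\rceil$ bits would only multiply the event-triggered rates by a constant.

*Triggering times and communication delay.* The $k$-th packet to enter the channel does so at time $t_s^k$ and is received at
$$t_c^k=\max\{t_s^k,t_c^{k-1}\}+\Delta_k,\qquad 0\le\Delta_k\le\gamma, \tag{2}$$
where $t_c^0=0$. Only the bound $\gamma>0$ is known. The two scenarios of [1] suggest two channels.

- In the *queueing channel*, every submitted packet enters.
- In the *blocking channel*, a packet submitted while another is in service does not enter and is not charged.

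Simultaneous submissions are ordered by address. A reception that coincides with the submission of another packet is processed first.

*Time-triggered and event-triggered control.* All parties share a clock and observe all receptions. A sensor learns nothing else about the channel or the other sensors. An *event-triggered strategy* consists of Borel causal rules. Sensor $i$ submits packets, finitely many in bounded time, on the basis of $x_i$ and the receptions. The controller selects $u$ on the basis of the receptions.

In a *time-triggered strategy*, the submission times and senders do not depend on the state. No address is needed, so we allow each packet to take any of $nq$ values.

*Information transmission rate.* The objective is
$$\|x(t)\|\le Ke^{-\sigma t}\quad\text{for all }t\ge0\text{ and all delay realizations.} \tag{3}$$
Stabilization is *uniform* if one $K$ works for all $x(0)\in\mathcal B(L)$. It holds *almost everywhere* (a.e.) if (3) holds for Lebesgue-almost every $x(0)$, with $K$ depending on $x(0)$.

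Let $b_s(t)$ be $\ell$ times the number of packets that have entered by time $t$. The transmission rate $R_s$ is the supremum of $\limsup_{t\to\infty}b_s(t)/t$ over the delay realizations and the initial states in question.

## III. Necessary condition on the transmission rate

Let $\mathcal U_i=\{v:(e^{At}v)_i=0\text{ for all }t\}$ be the unobservable subspace of sensor $i$. For $S\subseteq[n]$ define
$$\mathcal N_S=\bigcap_{i\notin S}\mathcal U_i,\qquad h(S)=\frac{\operatorname{tr}(M|_{\mathcal N_S})}{\ln 2}.$$
Thus $h(S)$ is the part of the entropy rate that only the sensors in $S$ can report. We have $\mathcal N_\emptyset=\{0\}$ and $h([n])=h$. The function $h(\cdot)$ is nondecreasing. It is supermodular, because $\mathcal N_{S\cap S'}=\mathcal N_S\cap\mathcal N_{S'}$ and $\mathcal N_{S\cup S'}\supseteq\mathcal N_S+\mathcal N_{S'}$.

For $p\in\mathbb R^n_{\ge0}$ with $p([n])\le1$, let
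$$F_p(S)=\sum_{i\in S}p_i\log\frac q{p_i}+(1-p(S))\log\frac1{1-p(S)}. \tag{4}$$
Suppose at most one packet is drawn, with address $i$ with probability $p_i$ and with a uniform payload. Let $Z_i$ be the packet if its address is $i$, and $0$ otherwise. Then $F_p(S)=H((Z_i)_{i\in S})$. Hence $F_p$ is nondecreasing and submodular in $S$, and concave in $p$.

Define
$$\mathcal P(\gamma)=\{p:\gamma h(S)\le F_p(S)\text{ for all }S\},\qquad \gamma^*=\max\{\gamma:\mathcal P(\gamma)\ne\emptyset\}, \tag{5}$$
$$\theta^*(\gamma)=\min_{p\in\mathcal P(\gamma)}p([n]),\qquad R^*(\gamma)=\frac{\ell\,\theta^*(\gamma)}{\gamma}. \tag{6}$$
The feasible pairs $(\gamma,p)$ with $\gamma\ge0$ form a compact convex set. So $\theta^*$ is convex, and therefore continuous on $(0,\gamma^*)$.

**Theorem 1.** *In the model of Section II, with either channel, every event-triggered strategy that stabilizes the plant a.e. satisfies $\gamma\le\gamma^*$ and $R_s\ge R^*(\gamma)$.*

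*Proof.* Deliver each packet at the first multiple of $\gamma$ strictly after its service begins. Let $y_j$ be the packet received at time $j\gamma$, or $0$ if there is none, and let $y=(y_1,\dots,y_N)$. Obtain $y^S$ from $y$ by replacing with $0$ every packet whose address is outside $S$.

We claim that on each coset of $\mathcal N_S$, the word $y^S$ determines $y$. Take two initial states in the coset with the same $y^S$, and suppose their words agree before position $j$. The inputs then agree on $[0,j\gamma)$, so the states differ there by elements of $\mathcal N_S$. Hence the sensors outside $S$ submit the same packets during that interval. If $y_j^S\ne0$, then $y_j=y_j^S$ in both runs. Otherwise $y_j$ is, in both runs, the oldest of these packets not yet delivered (queueing) or the first of them submitted since $(j-1)\gamma$ (blocking). It is $0$ if no such packet exists. The claim follows by induction.

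Fix $\epsilon>0$. There is a set $E$ of initial states of positive volume on which (3) holds with a common $K$, and on which $b_s(t)\le(R_s+\epsilon)t$ after a common time. Partition $E$ by the frequencies of the $n$ addresses in $y$. Some class $E_N$, with frequency vector $p^N$, has volume at least $\operatorname{vol}(E)/(N+1)^n$. On this class $y^S$ takes at most $2^{NF_{p^N}(S)}$ values.

Two points of $E$ with the same $y$ receive the same input on $[0,N\gamma]$. Their difference $v$ therefore satisfies $\|e^{MN\gamma}v\|\le2K$. Within $\mathcal N_S$, such vectors fill a volume $O(2^{-N\gamma h(S)})$. The claim and Fubini's theorem give
$$\frac{\operatorname{vol}(E)}{(N+1)^n}\le\operatorname{vol}(E_N)=O\!\left(2^{N(F_{p^N}(S)-\gamma h(S))}\right)$$
for every $S$. Any limit point $p$ of $p^N$ thus lies in $\mathcal P(\gamma)$. Since $\ell Np^N([n])\le b_s(N\gamma)$, it also satisfies $\ell p([n])\le\gamma(R_s+\epsilon)$. ∎

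**Remark 1.** Call the plant *balanced* if $h(S)\le|S|h/n$ for all $S$. Since $\dim\mathcal N_S\le|S|$, this holds whenever the eigenvalues have a common real part. Examples are $A=\lambda I$ and a Jordan block. It also holds if the plant is observable from each coordinate. For balanced plants,
$$\gamma^*=\frac{\log(nq+1)}h,\qquad \theta^*(\gamma)=\text{the least root of }H_b(\theta)+\theta\ell=\gamma h. \tag{7}$$
Indeed, if $p([n])=\theta$, then $F_p([n])\le H_b(\theta)+\theta\ell$, with equality when $p_i=\theta/n$. For that choice $F_p(S)$ is concave in $|S|$, so the constraint for $[n]$ implies all the others. Finally, the maximum of $H_b(\theta)+\theta\ell$ is $\log(nq+1)$. •

## IV. Sufficient condition on the transmission rate

### A. Reduction to the delivery of messages

Divide time into slots of length $T>\gamma$. Packets are submitted only within the first $T-\gamma$ time units of a slot, called its *window*. At the end of each slot the controller reads the oldest received packet that it has not yet read, or $0$ if there is none. The sensors can reproduce these readings.

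In the queueing channel, the packet read is the oldest unread *submitted* packet. Indeed, its predecessors arrived before the slot began, so its service starts before the window ends.

In the blocking channel, let the sensors act at distinct instants of the window, in a chosen order. A sensor withholds its packet if a reception has already occurred in the slot. Then only the packet of the first willing sensor enters. In both channels, the readings do not depend on the delays.

A *protocol* starts and ends with no unread packets, and delivers one message from each sensor without error. A pair $(r,\theta)$ is *achievable* if, for every $\epsilon>0$ and all large $N$, some protocol delivers $\lceil Nr_i\rceil$ bits from each sensor $i$ using at most $(1+\epsilon)N$ slots and $(\theta+\epsilon)N$ packets. It is *achievable on average* if shared randomness is allowed and the two bounds hold in expectation for every choice of messages.

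A bit can always be sent *directly* in a reserved slot, as a packet or a silence. Protocols can also be concatenated. Consequently, both sets of pairs are closed and convex.

The next lemma is a distributed quantizer in the spirit of [10], [11].

**Lemma 1.** *Suppose $r(S)\ge h(S)$ for all $S$. There is a constant $c$ with the following property. For every $\tau>0$ there are Borel maps $f_i$ on $\mathbb R^n$, constant on cosets of $\mathcal U_i$ and taking at most $2^{\tau r_i+c}$ values, such that*
$$\|\xi-\xi'\|\le1\ \text{ and }\ f_i(\xi)=f_i(\xi')\text{ for all }i\quad\Longrightarrow\quad\|e^{M\tau}(\xi-\xi')\|\le1 .$$

*Proof.* Quantizers for successive time intervals can be concatenated, since each $\mathcal U_i$ is $M$-invariant. By (F1), it therefore suffices to treat a greedy vector. After relabeling, $r_k=h(\{k,\dots,n\})-h(\{k+1,\dots,n\})$. Put $V_0=\mathbb R^n$ and $V_k=\mathcal U_1\cap\dots\cap\mathcal U_k$. The map induced by $M$ on $V_{k-1}/V_k$ has trace $r_k\ln2$.

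Let $P_k$ be the orthogonal projection onto $\mathcal U_k^\perp$, and let $Q_k(\xi)=\lfloor P_ke^{M\tau}\xi/\delta\rfloor\in\mathbb Z^n$. Write $w=e^{M\tau}(\xi-\xi')$. Since $V_n=\{0\}$, we can fix $\delta$, independently of $\tau$, so that agreement of all the $Q_k$ at $\xi$ and $\xi'$ implies $\|w\|\le1$.

Let $D_k$ be the set of differences $Q_k(\xi)-Q_k(\xi')$ over pairs with $\|\xi-\xi'\|\le1$ at which $Q_1,\dots,Q_{k-1}$ agree. For such a pair, $w=v+O(1)$ with $v\in V_{k-1}$. Here and below the constants do not depend on $\tau$. Since $e^{-M\tau}$ is bounded, $e^{-M\tau}v=O(1)$.

Thus the class of $v$ in $V_{k-1}/V_k$ lies in an ellipsoid of volume $O(2^{\tau r_k})$ whose semi-axes are bounded below. This ellipsoid is covered by $O(2^{\tau r_k})$ unit balls. As $P_k$ vanishes on $V_k$, we obtain $|D_k|=O(2^{\tau r_k})$.

Color $\mathbb Z^n$ greedily with $|D_k|$ colors, so that distinct points whose difference is in $D_k$ get different colors. Let $f_k(\xi)$ be the color of $Q_k(\xi)$. If $\|\xi-\xi'\|\le1$ and all the colors agree, then all the $Q_k$ agree, by induction on $k$. ∎

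**Lemma 2.** *Let $T'>\gamma$, and suppose $r(S)\ge T'h(S)$ for all $S$. If $(r,\theta)$ is achievable, any rate above $\ell\theta/T'$ suffices for uniform stabilization. If it is achievable on average, any such rate suffices for a.e. stabilization. In the protocols, sensor $i$ may use the message of sensor $j$ whenever $\mathcal U_i\subseteq\mathcal U_j$.*

*Proof.* Rescale so that $L=1/2$. Choose $T\in(\gamma,T')$ and $\epsilon>0$ with $(1+\epsilon)T<T'$. Put $\tau=NT'$ and $\tau'=(1+\epsilon)NT<\tau$. Lemma 1, applied to $r/T'$, gives messages of $Nr_i+O(1)$ bits. For large $N$, a protocol delivers them in time at most $\tau'$ with at most $(\theta+\epsilon)N$ packets.

Keep $u=0$ during the first slot, so that sensor $i$ learns the coset $x(0)+\mathcal U_i$. Block $j\ge0$ delivers the messages $f_i(e^{Mj\tau}x(0))$. Each message depends only on the corresponding coset, which justifies the last assertion of the lemma.

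Start block $j$ at the first slot boundary later than $j\tau'$ at which the earlier blocks are complete. If block $k$ lasts $d_k$, then block $j$ ends by time
$$T+\max_{k\le j}\,(k\tau'+d_k+\dots+d_j). \tag{8}$$
This is at most $j\tau+c_1$ for a constant $c_1$. Also, $R_s\le\ell(\theta+\epsilon)/T$.

After $j$ blocks, the controller chooses $\hat\xi\in\mathcal B(L)$ consistent with their messages, starting from $\hat\xi=0$. By induction, $\|e^{Mj\tau}(x(0)-\hat\xi)\|\le1$. Let $\hat x$ solve (1) from $\hat\xi$ under the applied input. This estimate is used only for $t\le j\tau+c_1$. Hence
$$e^{\sigma t}\|x(t)-\hat x(t)\|\le\sup_{s\le c_1}\|e^{Ms}\|<\infty .$$
The input $u=-G\hat x$, with $M-BG$ Hurwitz, gives (3).

In the randomized case, use independent randomness in each block. For fixed $x(0)$ the messages are deterministic and take finitely many values. The strong law of large numbers gives $\sum_{k\le j}(d_k-\mathbb Ed_k)=o(j)$ almost surely, and likewise for the packet counts. Thus (8) is at most $j\tau'+o(j)$. Both conclusions persist almost surely, with a finite random $c_1$. By Fubini's theorem, one realization of the randomness works for almost every $x(0)$. Fixing it gives a deterministic strategy.

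Finally, let $T\uparrow T'$ and $\epsilon\downarrow0$. ∎

### B. Cases in which the bound is attained uniformly

**Theorem 2.** *In the model of Section II, let $\gamma<\gamma^*$. Any rate above $R^*(\gamma)$ suffices for uniform stabilization in each of the following cases:*

1. *the channel is blocking;*
2. *the channel is queueing and $n=2$;*
3. *the channel is queueing and $\mathcal U_1\subseteq\dots\subseteq\mathcal U_n$, as for a Jordan block.*

*Proof.* Take $T'\in(\gamma,\gamma^*)$ and $p\in\mathcal P(T')$ with $p([n])=\theta=\theta^*(T')$. By Lemma 2 and the continuity of $\theta^*$, it suffices to achieve a pair $(r,\theta)$ with $r(S)\ge T'h(S)$ for all $S$.

Build a word of length $N$ as follows. Sensor 1 selects $\lfloor Np_1\rfloor$ positions and their payloads. Sensor $i$ selects $\lfloor Np_i\rfloor$ of the positions left by sensors $1,\dots,i-1$, identified by their ranks among those positions, together with their payloads. The unselected positions hold $0$. The word determines all the selections. By Stirling's formula, sensor $i$ has $2^{Nr_i+o(N)}$ choices, where
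$$r_i=F_p([i])-F_p([i-1]).$$

*Case 1.* In each slot, sensor $i$ knows from the past readings which rank the slot will have if sensors $1,\dots,i-1$ leave it. It is willing to send if it selected that rank. Acting in the order $1,\dots,n$ produces the word. Other orders give all the greedy vectors of $F_p$. By (F2) and (F1), some convex combination of them satisfies the required inequalities.

*Case 2.* Cut the word after each symbol that does not belong to sensor 1. In the first window of each piece, sensor 1 submits its packets of that piece. Sensor 2 then submits its packet of that piece, if there is one. Exchanging the sensors gives the other greedy vector, and we conclude as in Case 1.

*Case 3.* Sensor $i$ knows messages $i,\dots,n$. It therefore knows the word with the packets of sensors $1,\dots,i-1$ deleted. Each run of packets between zeros is submitted in the window of its first slot. Sensor $n$ chooses its submission times first. Sensor $i$ recomputes the times of sensors $i+1,\dots,n$ and inserts its own in the required order. This produces the word. Given $S$, let $k$ be largest with $[k]\subseteq S$. Then $\mathcal N_S=\mathcal N_{[k]}$, and
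$$r(S)\ge r([k])=F_p([k])\ge T'h(S).\qquad∎$$

## V. Sufficient conditions for the queueing channel

With three or more uncoupled coordinates, the preceding constructions do not apply to the queue. A packet that loses a slot takes a later one, and no sensor knows how many packets are waiting. Reaching (7) requires the readings to be essentially independent from slot to slot, with the right frequency of idle slots.

### A. Stabilization almost everywhere

We first show that independent senders can make the busy periods exactly geometric. This is an inverse first-passage problem for the Poisson process.

**Lemma 3.** *Let $\Pi$ be a unit-rate Poisson counting process and let $0<\theta<1$. There are finite numbers $0=s_0\le s_1\le\cdots$ such that, for every $m$, the event*
$$E_m=\{\Pi(s_k)\ge k\text{ for all }k\le m\}$$
*has probability $\theta^m$.*

*Proof.* We show inductively that, in addition, the law of $\Pi(s_m)-m$ given $E_m$ is log-concave and has mass $a_m\ge1-\theta$ at zero. This is true for $m=0$.

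Choose $s_{m+1}\ge s_m$ with $a_me^{-(s_{m+1}-s_m)}=1-\theta$. Let $(v_k)_{k\ge0}$ be the law of $\Pi(s_{m+1})-m$ given $E_m$. Then $v_0=1-\theta$, so $\mathbb P(E_{m+1}\mid E_m)=\theta$.

Convolution preserves log-concavity of laws on the integers [19], so $(v_k)$ is log-concave. The next conditional law, $(v_{k+1}/\theta)_{k\ge0}$, is then log-concave too. Moreover, $v_0v_{k+1}\le v_1v_k$ for all $k\ge0$. Summing over $k$ gives $v_0\theta\le v_1$. Hence $a_{m+1}=v_1/\theta\ge1-\theta$. ∎

**Theorem 3.** *Consider the model of Section II with the queueing channel.*

1. *If the plant is balanced and $\gamma<\log(nq+1)/h$, any rate above $R^*(\gamma)$ suffices for a.e. stabilization.*
2. *For any plant, compute $\gamma^*$ and $R^*$ with payload $g$, and suppose $\gamma\le\gamma^*$. With payload $g+2$, any rate above $(1+2/\ell)R^*(\gamma)$ suffices for a.e. stabilization.*

*Proof.* We show that, for every probability vector $\alpha$ and every $\theta\in[0,1]$, the pair $(r,\theta)$ with
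$$r_i=\alpha_i\Big(H_b(\theta)+\theta\log\frac q{\alpha_i}\Big) \tag{9}$$
is achievable on average. By closedness, we may assume $0<\theta<1$ and $\alpha_i=J_i/J$ with positive integers $J_i$.

*One busy period.* Let $X_1,\dots,X_n$ be independent Poisson processes of rates $\alpha_i$, whose points carry independent uniform payloads. In the $k$-th slot, sensor $i$ submits its points in $(s_{k-1},s_k]$. All sensors use the same increasing map from this interval into the window. The period ends at the first reading of $0$, when the queue is empty.

Let $Y$ be the word of packets read, and let $\Lambda$ be its length. The period takes $\Lambda+1$ slots. By Lemma 3,
$$\mathbb P(\Lambda\ge m)=\theta^m,\qquad\mathbb E\Lambda=\frac\theta{1-\theta},\qquad H(\Lambda)=\frac{H_b(\theta)}{1-\theta}.$$

*An entropy inequality.* We claim that
$$H(Y\mid X_{S^c})\ge\frac{r(S)}{1-\theta}\quad\text{for all }S. \tag{10}$$
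Take independent marked Poisson processes $\Xi_1,\dots,\Xi_J$ of rate $1/J$, and form each $X_i$ by merging $J_i$ of them. Let $Y'$ be $Y$ with each packet labeled by its component. Labels and payloads are uniform and independent of the points, so
$$H(Y')=H(\Lambda)+\mathbb E\Lambda\,\log(Jq).$$

Put $\phi(k)=H(Y'\mid\Xi_{k+1},\dots,\Xi_J)$, so that $\phi(0)=0$. By independence,
$$\phi(k)-\phi(k-1)=I(\Xi_k;Y',\Xi_{k+1},\dots,\Xi_J).$$
By symmetry, these increments are nonincreasing in $k$. Hence $\phi(k)\ge(k/J)H(Y')$.

Given $Y$ and the components outside $S$, only the labels of the packets from $S$ remain unknown. Using symmetry again,
$$\alpha(S)H(Y')\le\phi(J\alpha(S))\le H(Y\mid X_{S^c})+\mathbb E\Lambda\sum_{i\in S}\alpha_i\log J_i .$$
Rearranging gives (10).

*Coding.* We use the standard random-coding argument for multiple access [20]. Assign to each message of sensor $i$ an independent sequence of $N'=\lceil(1+\epsilon/2)(1-\theta)N\rceil$ independent copies of $X_i$. Run $N'$ busy periods.

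Consider a message tuple that differs from the true one exactly on $S\ne\emptyset$. Given the true codewords, it produces the same readings with probability
$$\prod_{k\le N'}\mathbb P\big(Y^{(k)}\mid X^{(k)}_{S^c}\big).$$
By (10) and the weak law of large numbers, this is at most $2^{-(1+\epsilon/4)Nr(S)}$ with probability tending to one. There are at most $2^{Nr(S)+n}$ such tuples, and $r(S)>0$. So with probability $1-o(1)$, only the true tuple fits the readings.

Otherwise all parties see the ambiguity, and the messages are resent directly in $O(N)$ slots. The protocol never errs. On average it uses $N'/(1-\theta)+o(N)$ slots and $N'\theta/(1-\theta)+o(N)$ packets. Thus (9) is achievable on average.

*Conclusion.* For part 1, take $T'\in(\gamma,\gamma^*)$, $\alpha_i=1/n$ and $\theta=\theta^*(T')$. By (7), $r(S)=|S|T'h/n\ge T'h(S)$. Apply Lemma 2 and let $T'\downarrow\gamma$.

For part 2, take $p\in\mathcal P(\gamma)$ with $p([n])=\theta=\theta^*(\gamma)$, and put $\alpha=p/\theta$. With $4q$ in place of $q$, (9) gives $r_i\ge p_i\log(4q/p_i)$. The inequality $-(1-s)\ln(1-s)\le s$ gives
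$$F_p(S)\le\sum_{i\in S}p_i\log\frac{eq}{p_i}.$$
Hence $r(S)>\gamma h(S)$ whenever $h(S)>0$. Lemma 2 applies with some $T'>\gamma$ and packet length $\ell+2$. ∎

**Remark 2.** For balanced plants and $g=0$, Theorems 1 and 3 place the critical delay for a.e. stabilization at
$$\gamma^*=\frac{\ln(n+1)}{\operatorname{tr}A+n\sigma}.$$
Setting $n=1$ and $\sigma=0$ in this formula returns the value $\ln2/A$ singled out in [1]. Sensors that take turns, each signaling by a packet or a silence, convey one bit per slot. Using the addresses multiplies the tolerable delay by $\log(n+1)$. •

### B. Uniform stabilization

To remove the exceptional set, we need a code that is efficient for every message tuple. We use acknowledgments to resolve what the readings leave ambiguous, an idea from [15]; see [16] for zero-error multiple access with feedback.

Unfavorable messages may place most of this work on one sensor. We control that imbalance by pricing each sensor's bits with the gradient of the optimal delivery time, in the spirit of Blackwell's approachability argument [17].

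**Theorem 4.** *Consider the model of Section II with the queueing channel and a balanced plant. If $\ell\ge5$ and $\gamma<\ell/h$, some event-triggered strategy stabilizes the plant uniformly with $R_s<h$.*

*Proof.* For $b\in\mathbb R^n_{\ge0}$, let $\Phi_0(b)$ be the least worst-case number of slots in which a deterministic protocol delivers $\lceil b_i\rceil$ bits from each sensor $i$. This function is nondecreasing and subadditive. Direct transmission gives $|\Phi_0(b)-\Phi_0(b')|\le\|b-b'\|_1+n$. Therefore
$$\Phi(b)=\lim_{t\to\infty}\Phi_0(tb)/t$$
exists, uniformly on bounded sets. The limit is convex and positively homogeneous. At almost every $b>0$ it has a gradient $\mu\in[0,1]^n$, and $\Phi(b)=\mu\cdot b$.

We first prove that every such gradient satisfies
$$q\sum_i2^{-1/\mu_i}\le1, \tag{11}$$
where terms with $\mu_i=0$ are zero. Suppose not. Then for some $c>1$ the numbers $\pi_i=q2^{-c/\mu_i}$ sum to one. Only sensors with $\mu_i>0$ take part in the sessions below; for the others we set $N_i=\beta_i=0$.

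*Step 1: a session.* For large $W$, put $N_i=\lfloor\pi_iW/\mu_i\rfloor$ and $N=\sum_iN_i$. Fix a grid of $D$ instants in one window. Sensor $i$ submits $N_i$ packets at grid instants of its choice, with repetitions allowed. Its instants and payloads can encode
$$\beta_i=\big\lfloor\log\big((Dq)^{N_i}/N_i!\big)\big\rfloor$$
bits.

After $N$ slots, the addresses and payloads are known in order. Only the grid positions $a_1\le\dots\le a_N$ in $[D]$ are missing. Set $a_0=0$. Once $a_{k-1}$ is public, the sender $i$ of packet $k$ knows the gap $a_k-a_{k-1}$. It will describe this gap using the geometric law
$$(1-\rho_i)\rho_i^{\,j}\quad(j\ge0),\qquad\rho_i=e^{-W/(D\mu_i)}.$$

Call minus the logarithm of this probability the *ideal length* of the gap. The gaps sum to at most $D$. So for every choice of messages, the sum of the ideal lengths, each weighted by its sender's $\mu_i$, is at most
$$\Gamma=\sum_i\mu_iN_i\log\frac1{1-\rho_i}+W\log e .$$

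As $D\to\infty$, we have $1/(1-\rho_i)\sim D\mu_i/W$. Also $\mu_iN_i\le\pi_iW$ and $\sum_i\mu_iN_i\ge W-n$. For $D$ sufficiently large in terms of $W$, Stirling's formula gives
$$\mu\cdot\beta-\Gamma\ \ge\ \sum_i\mu_iN_i\log\frac q{\pi_i}-O(\log W)\ =\ cN-O(\log W).$$
Since $c>1$ and $N\ge W-n$, we can fix $W$ and $D$ so that
$$\mu\cdot\beta-\Gamma>N. \tag{12}$$

*Step 2: improving an optimal protocol.* Take $\epsilon>0$ with $\epsilon\beta<b$, a large integer $J$, and $t=J/\epsilon$. To deliver $tb$ bits, first run $J$ sessions, which encode $J\beta$ of them.

Then run $N$ stages. Stage $k$ delivers the $k$-th gaps of all $J$ sessions, together with a fraction $1/N$ of the remaining $tb-J\beta$ bits. Each sensor encodes its gaps for the stage jointly, by a Shannon code for the product of the geometric laws. If their total ideal length is $Jd_{k,i}$, the codeword has $\lceil Jd_{k,i}\rceil$ bits. The sensors announce these lengths directly, in $O(\log J)$ slots. They then use an optimal protocol for the resulting message sizes. After stage $k$, all the positions $a_k$ are public, as the next stage requires.

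The vectors $d_k$ lie in a bounded set independent of $J$ and $\epsilon$, and satisfy $\mu\cdot\sum_kd_k\le\Gamma$. Taking the supremum over such vectors,
$$\Phi_0(tb)\le JN+\sup_d\sum_{k=1}^N\Phi_0\Big(\frac{tb-J\beta}N+Jd_k\Big)+O(\log J).$$
Divide by $t$ and let $J\to\infty$. Homogeneity and differentiability at $b$ give
$$\begin{aligned}\Phi(b)&\le\epsilon N+\sup_d\frac1N\sum_{k=1}^N\Phi\big(b+\epsilon(Nd_k-\beta)\big)\\&\le\Phi(b)+\epsilon(N+\Gamma-\mu\cdot\beta)+o(\epsilon).\end{aligned}$$
For small $\epsilon$ this contradicts (12). Thus (11) holds.

*Step 3: equal rates.* The function $\psi(s)=2^{-1/s}$ is convex on $[0,(\ln2)/2]$ and concave on $[(\ln2)/2,1]$. The point $1/\ell$ lies in the first interval, and the tangent there is
$$2^{-\ell}\big(1+\ell^2\ln2\,(s-1/\ell)\big).$$
At $s=1$ the tangent equals $2^{-\ell}(1+\ell(\ell-1)\ln2)$. This is below $1/2=\psi(1)$ at $\ell=5$, and it decreases for $\ell\ge5$. So the tangent lies below $\psi$ on all of $[0,1]$.

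Substituting the tangent in (11) and using $nq=2^\ell$ gives $\sum_i\mu_i\le n/\ell$. Hence $\Phi(b)\le(n/\ell)\max_ib_i$ almost everywhere, and everywhere by continuity. At most one packet is read per slot. Therefore the pair with $r_i=\ell/n$ and $\theta=1$ is achievable.

*Step 4: stabilization.* The sensors can also take turns placing one packet in a frame of $2n$ slots. This conveys $\ell+1$ bits per packet. Mix a small proportion of this protocol with that of Step 3. The result is an achievable pair with equal rates whose total $\bar r$ satisfies $\bar r>\gamma h$ and $\bar r>\ell\theta$. Since the plant is balanced, Lemma 2 applies with $T'=\bar r/h$, and $\ell\theta/T'<h$. ∎

## VI. Comparison with time triggering

**Theorem 5.** *Consider the model of Section II with either channel.*

1. *Time-triggered a.e. stabilization requires $\gamma\le\ell/h$ and $R_s\ge h$. If $\gamma<\ell/h$, any rate above $h$ suffices for uniform time-triggered stabilization.*
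2. *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $a_i=(\lambda_i+\sigma)/\operatorname{tr}M$. As $g\to\infty$, the delay bound (5) for event triggering satisfies*
$$\gamma^*h=g+H(a)+o(1).$$

*Proof.* Part 1 is the counterpart of Theorem 2 in [1]. Under the delays used in the proof of Theorem 1, the reception times do not depend on the state. So $y$ takes at most $2^{\min\{\ell N,b_s(N\gamma)\}}$ values, and the volume argument with $S=[n]$ gives necessity.

For sufficiency, take a greedy vector $r$ of $h(\cdot)$ and give sensor $i$ a fraction $r_i/h$ of the slots. Apply Lemma 2 to $(\ell r/h,1)$ with $T'=\ell/h$, sending all bits in scheduled packets.

For part 2, note that $h(S)=h\,a(S)$. When $g\ge2$, the function $s\log(q/s)$ increases on $[0,1]$. So there are $\kappa$ and a probability vector $p$ with $p_i\log(q/p_i)=\kappa a_i$ for all $i$. Summing gives $\kappa=g+H(p)$. By (4), $p\in\mathcal P(\kappa/h)$. For any $p'\in\mathcal P(\gamma^*)$, it follows that
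$$g+H(p)\le\gamma^*h\le F_{p'}([n])\le g+H\big(p',1-p'([n])\big).$$
Both $p$ and $p'$ lie in $\mathcal P(g/h)$. Every $p''$ in that set satisfies $ga_i\le F_{p''}(\{i\})\le gp''_i+1$. Hence $p$ and $p'$ tend to $a$. ∎

**Remark 3.** Time triggering uses all $g+\log n$ bits of a packet. For diagonal plants and long payloads, event triggering recovers only $H(a)$ bits from the address. If the eigenvalues are not all equal and $g$ is large, there are thus delays at which time triggering stabilizes the plant and no strategy with addressed packets does.

For balanced plants the comparison goes the other way. By (7),
$$R^*(\gamma)=h-\frac{H_b(\theta^*(\gamma))}{\gamma}<h$$
throughout $(0,\gamma^*)$, and $\gamma^*>\ell/h$. For example, $n=32$, $g=0$ and $\gamma=1/h$ give $R^*\approx0.52\,h$, with all address bits counted. •

## VII. Conclusions

On a shared channel, the address of an event-triggered packet carries information about the state. Its value depends on how the entropy rate is distributed among the sensors. We determined the critical delay and the least transmission rate for all plants of Section II on the blocking channel. On the queueing channel we determined them for two sensors, for nested unobservable subspaces, and, almost everywhere, for balanced plants.

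Two questions about the queue remain open. For general balanced plants, we have not shown that uniform stabilization reaches $R^*(\gamma)$, or that it is possible for $\ell/h\le\gamma<\gamma^*$. For general unbalanced plants, our bounds differ by two bits per packet. The constructions also rely on long blocks, accurate submission times and the absence of disturbances, and their robustness is left for future work.
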